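# An Inverse Bayes' Theorem for Upper Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserman and Kadane gave a formula for the upper posterior of a concave upper prior, and Caprio, Sale, Hüllermeier and Lee extended it to sets of likelihoods. Such updates are usually said to lose information, because the core of the upper posterior can be larger than the set of posteriors. We show that nothing is lost when the lower likelihood is positive. On any parameter space, an explicit formula recovers the upper prior, and hence the whole set of posteriors, from the upper posterior and the likelihoods. We also determine how stable the recovery is. For a single likelihood whose values differ by a factor of at most $R$, the best Lipschitz constant of the inverse is exactly $R(1+\log R)$, against $R$ for precise priors. For a set of likelihoods, it is at most eight times as large.

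## 1 Introduction

Bayes' rule can be run backwards. An agent who knows the posterior and a positive likelihood $L$ recovers the prior by dividing by $L$ and normalizing. This is the inverse Bayes formula (Ng, 1997). Its normalizing constant is the posterior harmonic mean of $L$ (Newton and Raftery, 1994).

Can an agent who faces ambiguity do the same? Wasserman and Kadane (1990) express the upper posterior of a concave upper prior as a ratio of Choquet integrals. Caprio et al. (2023) let the likelihood be ambiguous too, and propose to use the upper posterior as the next upper prior. Division does not undo their formula. Each event has its own normalizing constant, and the upper posterior of one event depends on the upper prior of many others.

The literature on conditioning suggests that the answer is no. Jaffray (1992) showed that the conditional bounds on events need not describe the set of conditional probabilities. Chrisman (1995) studied the resulting loss of information, and introduced a richer representation to avoid it. Eichberger et al. (2009) and Chateauneuf et al. (2011) identified the narrow classes of capacities whose updated core equals the set of updated probabilities. These works concern likelihoods that are indicators of events. To our knowledge, invertibility under a positive likelihood has not been studied, even when that likelihood is precise.

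We show that the answer is yes. Theorem 1 finds all the normalizing constants at once, from a linear equation whose coefficients come from the upper posterior and the likelihoods alone. It then reconstructs the upper prior. Theorem 2 shows that the reconstruction is stable, uniformly over parameter spaces. Ambiguity in the prior multiplies the worst-case amplification of errors by exactly $1+\log R$. Ambiguity in the likelihood costs at most a further constant factor.

Section 2.1 fixes the notation, and Sections 2.2 and 2.3 state the results. Section 3 concludes, and Section 4 contains the proofs.

## 2 Inverting Bayes' Theorem for Upper Probabilities

### 2.1 Preliminaries

Let $(\Theta,\mathcal F)$ be a measurable space. A *capacity* is a monotone function $v:\mathcal F\to[0,1]$ with $v(\emptyset)=0$ and $v(\Theta)=1$. It is *concave* if $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$ for all $A,B\in\mathcal F$. For a set function $u$, we write $\|u\|=\sup_{A}|u(A)|$.

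An *upper probability* $\overline P$ is the upper envelope of a nonempty set of countably additive probabilities. It is a subadditive capacity. Its *core* $\mathcal P^{\rm co}$ consists of all countably additive $P\le\overline P$, and carries the weak$^\star$ topology of setwise convergence. See Walley (1991) for background.

Fix an observation $y$ and a set $\mathscr L$ of measurable likelihood functions on $\Theta$, with pointwise envelopes $\underline L$ and $\overline L$. We assume the following throughout.

**Assumption 1.** The envelopes are measurable, and $0<\underline L\le\overline L\le M<\infty$.

The infimum of $\underline L$ may be zero, as it is for a Normal likelihood. Let $\mathcal P^{\rm co}_y$ be the set of posteriors obtained from a prior in $\mathcal P^{\rm co}$ and a likelihood in $\mathscr L$. Its upper envelope is the *upper posterior* $\overline P_y$.

For $A\in\mathcal F$ and $t\ge0$, put
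$$A_t=A\cap\{\overline L>t\},\qquad A^t=A\cup\{\underline L\le t\}.$$
For a capacity $v$, define
$$X(A)=\int_0^\infty v(A_t)\,dt,\qquad Y(A)=\int_0^\infty[1-v(A^t)]\,dt,\qquad Z=X+Y,\qquad \mathsf Bv=\frac XZ. \tag{1}$$
Thus $X(A)$ is the upper Choquet integral of $\overline L\mathbb 1_A$, and $Y(A)$ is the lower Choquet integral of $\underline L\mathbb 1_{A^c}$. Since $X$ increases and $Y$ decreases with $A$, the ratio $\mathsf Bv$ is a capacity whenever $Z>0$.

The set function $\mathsf B\overline P$ is the Choquet bound on $\overline P_y$ in Caprio et al. (2023, Theorem 1). We use the equality case of their theorem in the following form.

**Assumption 2.** For every $A\in\mathcal F$, the function $\overline L\mathbb 1_A+\underline L\mathbb 1_{A^c}$ belongs to $\mathscr L$.

**Lemma 1.** *Suppose that Assumption 2 holds and that $\overline P$ is concave with weak$^\star$-compact core. Then $\overline P(\underline L\le\delta)\to0$ as $\delta\downarrow0$, and $\overline P_y=\mathsf B\overline P$.*

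**Remark 1.** Assumption 2 holds for a single likelihood, and for the band of all likelihoods between two envelopes. Compactness of $\mathscr L$ cannot replace it. If $\mathscr L$ consists of the constants in $[1,2]$, then $\overline P_y=\overline P$, while $\mathsf B\overline P=2\overline P/(1+\overline P)$. Our two theorems concern the map $\mathsf B$, and need neither Assumption 2 nor concavity.

### 2.2 An Inverse Bayes' Theorem

Given a capacity $\beta$ and $0<\delta<M$, define an operator on set functions by
$$T_\delta\varphi(A)=\delta\int_\delta^\infty\Big[\beta(A_t)\varphi(A_t)+\big(1-\beta(A^t)\big)\varphi(A^t)\Big]\frac{dt}{t^2}. \tag{2}$$
It involves only $\beta$, $\underline L$ and $\overline L$.

**Theorem 1 (Inverse Bayes' theorem).** *Let $\overline P$ be an upper probability such that $\omega(\delta):=\overline P(\underline L\le\delta)\to0$ as $\delta\downarrow0$. Then $\beta=\mathsf B\overline P$ is well defined. The series $Z_\delta=\delta\sum_{n\ge0}T_\delta^n1$ converges uniformly, and*
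$$(1-\omega(\delta))\,Z_\delta\le Z\le Z_\delta. \tag{3}$$
*Hence $Z=\lim_{\delta\downarrow0}Z_\delta$. Moreover, for every $A\in\mathcal F$,*
$$\overline P(A)=\int_0^\infty\big[\beta(A)Z(A)-\beta(A_t)Z(A_t)\big]\frac{dt}{t^2}. \tag{4}$$
*In particular, $\mathsf B$ is injective on the upper probabilities that satisfy the hypothesis.*

If $\inf\underline L>0$, every upper probability satisfies the hypothesis, and $Z=Z_\delta$ for all $\delta<\inf\underline L$. If in addition the prior and the likelihood are precise, then $T_\delta1=1-\delta\int L^{-1}dP_y$, so $Z=(\int L^{-1}dP_y)^{-1}$. Thus (3) extends the harmonic mean identity, and (4) extends division by the likelihood.

Lemma 1 and Theorem 1 immediately give the following.

**Corollary 1.1 (No loss of information).** *Fix $\mathscr L$ satisfying Assumption 2. Two concave upper priors with weak$^\star$-compact cores have the same upper posterior only if they are equal. Therefore $\overline P_y$ and $\mathscr L$ determine the entire set $\mathcal P^{\rm co}_y$.*

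So the upper posterior probabilities of events determine the exact upper posterior expectation of every bounded measurable function. Information is lost only when $\mathcal P^{\rm co}_y$ is replaced by the core of $\overline P_y$. The next two examples show that neither concavity nor positivity can be dropped from the corollary.

**Example 1 (Concavity is needed).** Let $\Theta=\{1,2,3,4\}$ and $L=(1,1,1,6)$. The upper probability
$$\overline P(A)=0.4\,|A\cap\{1,2\}|+0.2\cdot\mathbb 1[A\cap\{3,4\}\neq\emptyset]$$
is concave. Its core is the segment from $(4,4,2,0)/10$ to $(4,4,0,2)/10$.

Let $\overline Q$ be the upper envelope of the probabilities satisfying $Q(\{1,2\})\le0.8$, $Q(\{3,4\})\le0.2$, and $Q(\{i,j\})\le0.6$ for $i\le2<j$. This set is the core of $\overline Q$. Its vertices are the two points above, together with $(5,3,1,1)/10$ and $(3,5,1,1)/10$. Their posteriors are
$$\tfrac1{15}(6,6,3,0),\quad \tfrac1{15}(3,3,0,9),\quad \tfrac1{15}(5,3,1,6),\quad \tfrac1{15}(3,5,1,6).$$
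In each of the first three coordinates, the first vector is largest and the second is smallest. Hence the first maximizes the probability of every event not containing $4$, and the second that of every event containing $4$. So $\overline Q_y=\overline P_y$, although $\overline Q(\{1\})\ne\overline P(\{1\})$.

The third vector lies in the core of $\overline P_y$ but not in $\mathcal P_y^{\rm co}$. Corollary 1.1 therefore covers cases in which these two sets differ.

**Example 2 (Positivity is needed).** Keep $\overline P$ and take $L=(1,1,1,0)$. The posteriors form the segment from $(4,4,2,0)/10$ to $(5,5,0,0)/10$. Their upper envelope is concave, like every upper probability carried by three points. Its core also contains $(5,4,1,0)/10$. Used as a set of priors, this core is unchanged by the update. Two concave priors thus have the same upper posterior and different sets of posteriors. This is the phenomenon described by Jaffray (1992).

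### 2.3 Stability of the Inverse

In practice an upper posterior is stored or reported with some error. The next theorem bounds the effect of that error on the prior.

**Theorem 2 (Sharp stability).** *Suppose $0<m\le\underline L\le\overline L\le M$, and put $R=M/m$. Let $v$ and $\tilde v$ be any two capacities.*

*(a) If $\underline L=\overline L$, then*
$$\|\tilde v-v\|\le R(1+\log R)\,\|\mathsf B\tilde v-\mathsf Bv\|.$$

*(b) For arbitrary envelopes,*
$$\|\tilde v-v\|\le R(8+7\log R)\,\|\mathsf B\tilde v-\mathsf Bv\|.$$

*(c) For every $R>1$, the constant in (a) is the smallest one that is valid on all finite parameter spaces, even if $v$ and $\tilde v$ are required to be concave upper probabilities.*

**Remark 2.** For precise priors $P,\tilde P$ and a single likelihood, the best constant is $R$. Indeed,
$$\tilde P(A)-P(A)=\Big(\int L\,d\tilde P\Big)\int\frac{\mathbb 1_A-P(A)}{L}\,d(\tilde P_y-P_y),$$
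and the last integrand has oscillation at most $1/m$. The constant is approached when $P$ is concentrated where $L=M$, and $\tilde P$ moves a small mass to where $L=m$. The factor $1+\log R$ is therefore due to ambiguity. The proof of (c) shows that it already appears for priors arbitrarily close to a precise one.

## 3 Conclusion

Under a positive lower likelihood, Bayes' theorem for concave upper probabilities has an explicit inverse. For likelihoods bounded away from zero, the inverse is Lipschitz, with worst-case constant of order $R\log R$. Since Theorem 2 holds for all capacities, any finite sequence of such updates can also be undone one step at a time.

For a single likelihood the constant is exact. For sets of likelihoods we have determined it only up to a factor of eight: it lies between $R(1+\log R)$ and $R(8+7\log R)$.

## 4 Proofs

### Proof of Lemma 1

If $N_n\downarrow\emptyset$, the continuous functions $P\mapsto P(N_n)$ decrease to zero on the compact core. By Dini's theorem, $\overline P(N_n)\to0$. This proves the first claim. It also shows that every finitely additive probability dominated by $\overline P$ belongs to the core.

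The Choquet integral of a bounded measurable function with respect to a concave capacity is the maximum of its integrals against the dominated finitely additive probabilities. It is also additive on comonotone functions (Schmeidler, 1986).

The functions $\overline L\mathbb 1_A$ and $-\underline L\mathbb 1_{A^c}$ are comonotone. A prior $P$ that maximizes the integral of their sum therefore maximizes both integrals, so $\int_A\overline L\,dP=X(A)$ and $\int_{A^c}\underline L\,dP=Y(A)$. With the likelihood of Assumption 2, this prior gives $A$ posterior probability $X(A)/Z(A)$. No pair does better, because $\int_AL\,dP\le X(A)$ and $\int_{A^c}L\,dP\ge Y(A)$ for every admissible $P$ and $L$. ∎

### Proof of Theorem 1

Both theorems rest on the following identities.

**Lemma 2.** *For every capacity $v$, every $A\in\mathcal F$ and every $t>0$,*
$$\begin{aligned}
\frac{X(A)}t-\int_t^\infty X(A_r)\frac{dr}{r^2}&=\frac1t\int_0^tv(A_r)\,dr,\\
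\frac{Y(A)}t-\int_t^\infty Y(A^r)\frac{dr}{r^2}&=\frac1t\int_0^t[1-v(A^r)]\,dr.
\end{aligned} \tag{5}$$

*Proof.* Since $(A_r)_s=A_{\max(r,s)}$, we have $X(A_r)=rv(A_r)+\int_r^\infty v(A_s)\,ds$. So $-X(A_r)/r^2$ is almost everywhere the derivative of the locally Lipschitz function $r^{-1}\int_r^\infty v(A_s)\,ds$, which vanishes for $r\ge M$. Integrating over $[t,\infty)$ gives the first identity. The second follows in the same way from $(A^r)^s=A^{\max(r,s)}$. ∎

Now take $v=\overline P$. We have $A_r\subset A\subset A^r$ and $A^r\setminus A_r\subset\{\underline L\le r\}$. By subadditivity, the function
$$h_\delta(A):=\int_0^\delta[v(A_r)+1-v(A^r)]\,dr$$
takes values in $[\delta(1-\omega(\delta)),\delta]$. Since $Z\ge h_\delta$, the function $Z$ is bounded away from zero. Hence $\beta$ is a well-defined capacity.

The differences of bounded monotone set functions form an algebra containing $\beta$, $Z$ and $h_\delta$. For $\varphi$ in this algebra, the integrand in (2) is measurable. Moreover $T_\delta\varphi$ is again in the algebra, because $A_t$ and $A^t$ increase with $A$. So all the iterates below are well defined.

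The operator $T_\delta$ is positive. For $\varphi=1$, the bracket in (2) is at most $1$ by monotonicity of $\beta$, and it vanishes for $t\ge M$. Hence $T_\delta1\le1-\delta/M$, and $T_\delta$ is a strict contraction.

Add the two identities (5) at $t=\delta$, and use $X=\beta Z$ and $Y=(1-\beta)Z$. This gives $Z-T_\delta Z=h_\delta$, and therefore $Z=\sum_{n\ge0}T_\delta^nh_\delta$. Positivity and the bounds on $h_\delta$ give (3).

Finally, the first identity in (5) says that
$$\int_\delta^\infty[X(A)-X(A_r)]\frac{dr}{r^2}=\frac1\delta\int_0^\delta v(A_r)\,dr.$$
The right side lies in $[v(A)-\omega(\delta),v(A)]$, and the integrand on the left is nonnegative. Letting $\delta\downarrow0$ gives (4). ∎

### Preparation for Theorem 2

Rescale so that $m=1$ and $M=R$. We may assume $R>1$. Then $v\le X\le Rv$ and $1-v\le Y\le R(1-v)$, so $1\le Z\le R$.

Write $\beta=\mathsf Bv$, and mark the quantities belonging to $\tilde v$ with a tilde. Set
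$$u=\tilde v-v,\qquad \phi=\tilde Z/Z-1,\qquad g=(\tilde\beta-\beta)\tilde Z,\qquad \gamma=\|g\|\le R\|\tilde\beta-\beta\|.$$
It suffices to bound $\|u\|$ in terms of $\gamma$. The differences $\Delta X=\tilde X-X$ and $\Delta Y=\tilde Y-Y$ satisfy
$$\Delta X=X\phi+g,\qquad \Delta Y=Y\phi-g. \tag{6}$$

For $r<1$ we have $B_r=B^r=B$. So (5) at $t=1$ gives, for all $B\in\mathcal F$,
$$v(B)=X(B)-\int_1^\infty X(B_r)\frac{dr}{r^2},\qquad Z(B)=1+\int_1^\infty[X(B_r)+Y(B^r)]\frac{dr}{r^2}. \tag{7}$$
Subtracting these from the same identities for $\tilde v$ gives
$$u(B)=\Delta X(B)-\int_1^\infty\Delta X(B_r)\frac{dr}{r^2},\qquad (Z\phi)(B)=\int_1^\infty[\Delta X(B_r)+\Delta Y(B^r)]\frac{dr}{r^2}. \tag{8}$$

For $s,t\ge1$, define
$$K_{t,s}\varphi(B)=\int_1^t(X\varphi)(B_r)\frac{dr}{r^2}+\int_1^s(Y\varphi)(B^r)\frac{dr}{r^2}.$$
We use the standard maximum principle in the following form.

**Lemma 3.** *Let $\mathcal C\subset\mathcal F$ be closed under $B\mapsto B_r$ for $r<t$, and under $B\mapsto B^r$ for $r<s$. Suppose that, for constants $S>0$, $D$ and $e$,*
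$$Z-K_{t,s}1=S\quad\text{and}\quad|Z\phi-K_{t,s}\phi-D|\le e\qquad\text{on }\mathcal C.$$
*Then $|S\phi-D|\le e$ on $\mathcal C$.*

*Proof.* Let $\psi=\phi-D/S$ and $\psi^*=\sup_{\mathcal C}|\psi|<\infty$. On $\mathcal C$ we have $Z|\psi|\le(Z-S)\psi^*+e$. Hence $S\psi^*-e\le Z(\psi^*-|\psi|)$. Since $Z\le R$, the right side has infimum zero over $\mathcal C$. ∎

Take $\mathcal C=\mathcal F$ and $s=t=R$. By (6)–(8), the lemma applies with $S=1$, $D=0$ and $e=2\gamma$. Thus
$$\|\phi\|\le2\gamma. \tag{9}$$

### Proof of Theorem 2(a)

Fix $A$. For $t\in[1,R]$, define
$$\xi(t)=\int_t^\infty X(A_r)\frac{dr}{r^2},\qquad \eta(t)=\int_t^\infty Y(A^r)\frac{dr}{r^2},\qquad S=1+\xi+\eta.$$
Define $\Delta\xi$ and $\Delta\eta$ in the same way from $\Delta X$ and $\Delta Y$, and let $D=\Delta\xi+\Delta\eta$. All these functions are Lipschitz in $t$.

Let $\mathcal C=\{B:A_t\subset B\subset A^t\}$. For $B\in\mathcal C$ and $r<t$, both $B_r$ and $B^r$ lie in $\mathcal C$. For $r\ge t$, we have $B_r=A_r$ and $B^r=A^r$, because $\underline L=\overline L$. Splitting the integrals in (7) and (8) at $t$, and using (6), we obtain on $\mathcal C$
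$$Z-K_{t,t}1=S(t),\qquad |Z\phi-K_{t,t}\phi-D(t)|\le2\gamma(1-1/t).$$
By Lemma 3,
$$S\phi(A_t)=D+e_-,\qquad S\phi(A^t)=D+e_+,\qquad |e_\pm|\le2\gamma(1-1/t). \tag{10}$$

Put
$$p=\frac{X(A_t)}{tS},\qquad q=\frac{Y(A^t)}{tS},\qquad \alpha=\frac{\xi+v(A)}S.$$
Lemma 2, applied to $A_t$ and $A^t$, gives $pS=\xi+v(A_t)$ and $qS=\eta+1-v(A^t)$. Therefore
$$0\le p\le\alpha,\qquad 0\le q\le1-\alpha. \tag{11}$$
Almost everywhere, $t\xi'=-pS$ and $t\eta'=-qS$, so $t\alpha'=\alpha q-(1-\alpha)p$. By (6) and (10),
$$t(\Delta\xi)'=-p(D+e_-)-\frac{g(A_t)}t,\qquad t(\Delta\eta)'=-q(D+e_+)+\frac{g(A^t)}t.$$

Consider $J=\alpha\,\Delta\eta-(1-\alpha)\,\Delta\xi$. In its derivative the terms containing $D$ cancel, leaving
$$tJ'=(1-\alpha)p\,e_--\alpha q\,e_++\frac{(1-\alpha)g(A_t)+\alpha g(A^t)}t.$$
By (10) and (11),
$$|tJ'|\le4\alpha(1-\alpha)\gamma(1-1/t)+\gamma/t\le\gamma.$$
Since $J(R)=0$, it follows that $|J(1)|\le\gamma\log R$.

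By (7) and (8), $\alpha(1)=X(A)/Z(A)$ and $D(1)=(Z\phi)(A)$. Hence, by (6) and (8),
$$J(1)=\alpha(1)D(1)-\Delta\xi(1)=(X\phi)(A)-\Delta\xi(1)=u(A)-g(A).$$
Therefore $|u(A)|\le\gamma(1+\log R)$. ∎

### Proof of Theorem 2(b)

The two envelopes may order $\Theta$ differently, so we must track two levels instead of one. The estimate we need concerns a Markov chain on the grid $\{0,\dots,N\}^2$.

**Lemma 4.** *Let $\lambda>1$. Let $p_{ij},q_{ij}\ge0$ for $0\le i,j\le N$, with $p_{0j}=q_{i0}=0$. Put*
$$\xi_{ij}=\sum_{k>i}p_{kj},\qquad \eta_{ij}=\sum_{l>j}q_{il},\qquad S_{ij}=1+\xi_{ij}+\eta_{ij}.$$
*Assume that $p_{ij}$ is nondecreasing in $j$, that $q_{ij}$ is nondecreasing in $i$, and that*
$$p_{ij}\le(\lambda-1)(1+\xi_{ij}),\qquad q_{ij}\le(\lambda-1)(1+\eta_{ij}). \tag{12}$$
*Suppose that $|a_{ij}|,|b_{ij}|\le e/S_{ij}$ and*
$$S_{ij}\Phi_{ij}=\sum_{k>i}p_{kj}(\Phi_{kj}+a_{kj})+\sum_{l>j}q_{il}(\Phi_{il}+b_{il}). \tag{13}$$
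*Then $V:=\sum_kp_{k0}(\Phi_{k0}+a_{k0}-\Phi_{00}-a_{00})$ satisfies*
$$|V|\le e\Big(2+\frac{\pi^2}3\lambda N(\lambda-1)\Big).$$

*Proof.* Consider the Markov generator
$$(G\Psi)_{ij}=\sum_{k>i}p_{kj}(\Psi_{kj}-\Psi_{ij})+\sum_{l>j}q_{il}(\Psi_{il}-\Psi_{ij}).$$
Define a functional $\mu(\Psi)=\sum_kp_{k0}(\Psi_{k0}-\Psi_{00})$ and a signed measure $\nu=\mu(I-G)^{-1}$ on the grid. The total mass of $\nu$ is zero.

*Step 1: rectangles.* We use a standard stochastic monotonicity argument (cf. Massey, 1987). For small $\tau>0$, the operator $I+\tau G$ is the average of $2N$ operators. Of these, $N$ have the form
$$\Psi\mapsto(1-\kappa_j)\Psi_{ij}+\kappa_j\Psi_{\max(i,k),j},\qquad \kappa_j=2N\tau p_{kj}\in[0,1],$$
and the other $N$ are their analogues for $q$. Since $\kappa_j$ is nondecreasing, each operator preserves the class of coordinatewise nondecreasing functions with values in $[0,1]$. So does
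$$(I-G)^{-1}=\frac\tau{1+\tau}\sum_{n\ge0}\Big(\frac{I+\tau G}{1+\tau}\Big)^n.$$
For $f$ in this class and $\Psi=(I-G)^{-1}f$, we get
$$0\le\nu(f)=\mu(\Psi)\le(G\Psi)_{00}=\Psi_{00}-f_{00}\le1.$$
Taking $f$ to be the indicator of the complement of a rectangle shows that
$$H_{ij}:=\sum_{k\le i,\ l\le j}\nu_{kl}\in[-1,0]. \tag{14}$$

*Step 2: a formula for $V$.* Put
$$\rho_{ij}=\mathbb 1[j=0]+\sum_{k<i}\nu_{kj},\qquad \sigma_{ij}=\sum_{l<j}\nu_{il}.$$
The equation $\nu(I-G)=\mu$ reads
$$S_{00}\nu_{00}=-\xi_{00},\qquad S_{ij}\nu_{ij}=p_{ij}\rho_{ij}+q_{ij}\sigma_{ij}\quad\text{for }(i,j)\ne(0,0). \tag{15}$$
By (13), $(I-G)\Phi=f$ with $f_{ij}=\sum_{k>i}p_{kj}a_{kj}+\sum_{l>j}q_{il}b_{il}$. Hence $\mu(\Phi)=\nu(f)$, and
$$V=-\xi_{00}a_{00}+\sum_{i,j}\big(p_{ij}\rho_{ij}a_{ij}+q_{ij}\sigma_{ij}b_{ij}\big).$$

By (14) and (15), $\nu_{i0}\ge0$ for $i\ge1$, and $\nu_{0j}\le0$ for $j\ge0$. By (15), the terms of $V$ with $i=0$ or $j=0$, including the first term, therefore contribute at most
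$$e\sum_{i\ge1}\nu_{i0}-e\sum_{j\ge0}\nu_{0j}=e(H_{N0}-H_{00}-H_{0N})\le2e$$
in absolute value.

*Step 3: the interior terms.* Fix $j\ge1$ and omit it from the notation. We claim that
$$\sum_{i\ge1}\frac{p_i|\rho_i|}{S_i}\le\frac{\pi^2}6\lambda(\lambda-1). \tag{16}$$

By (15), $\rho_0=0$ and $\rho_{k+1}=(1+p_k/S_k)\rho_k+q_k\sigma_k/S_k$. Fix $i$ with $p_i>0$, so that $\xi_{i-1}>0$. Solving the recursion gives
$$\rho_i=\sum_{k<i}q_k\sigma_kW_k,\qquad W_k=\frac1{S_k}\prod_{k<n<i}\Big(1+\frac{p_n}{S_n}\Big).$$
Since $\eta_k$ is nondecreasing,
$$\frac{W_{k-1}}{W_k}=\frac{1+\xi_{k-1}+\eta_k}{1+\xi_{k-1}+\eta_{k-1}}\ge1,\qquad 1+\frac{p_n}{S_n}\le\frac{1+\xi_{n-1}+\eta_k}{1+\xi_n+\eta_k}\quad(n>k).$$
Thus $W_k$ is nonincreasing, and telescoping gives $W_k\le1/(1+\xi_{i-1}+\eta_k)$.

By (14), every sum of consecutive $\sigma_k$ lies in $[-1,1]$. Summation by parts therefore gives
$$\Big|\sum_{n\le k<i}\sigma_kW_k\Big|\le W_n.$$
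Write $q_k=(\lambda-1)z_k$ and $z_{-1}=0$. The sequence $z_k$ is nondecreasing, and $z_k\le1+\eta_k$ by (12). Let $x_k=\xi_k/(1+\eta_k)$, which is nonincreasing. Expanding $z_k$ into its increments, we obtain
$$|\rho_i|\le(\lambda-1)\sum_{0\le n<i}\frac{z_n-z_{n-1}}{\xi_{i-1}+z_n}\le(\lambda-1)\log\Big(1+\frac1{x_{i-1}}\Big).$$

Next, (12) gives $S_{i-1}\le\lambda S_i$. Consequently,
$$\frac{p_i}{S_i}\le\lambda\,\frac{\xi_{i-1}-\xi_i}{(1+\eta_{i-1})(1+x_{i-1})}\le\lambda\,\frac{x_{i-1}-x_i}{1+x_{i-1}}.$$
The function $\log(1+1/x)/(1+x)$ is decreasing, so the left side of (16) is at most $\lambda(\lambda-1)$ times
$$\int_0^\infty\frac{\log(1+1/x)}{1+x}\,dx=\int_0^1\frac{-\log(1-w)}w\,dw=\frac{\pi^2}6.$$
This proves (16).

For fixed $i\ge1$, the partial sums of $\rho_{i0},\rho_{i1},\dots$ equal $1+H_{i-1,l}\in[0,1]$. So all sums of consecutive terms again lie in $[-1,1]$. The same argument, with the coordinates exchanged, gives the bound (16) for $\sum_{j\ge1}q_{ij}|\sigma_{ij}|/S_{ij}$. Adding these $2N$ bounds to the bound of Step 2 proves the lemma. ∎

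We now prove part (b). Let $\lambda=R^{1/N}$, and suppose first that both envelopes take values in $\{1,\lambda,\dots,\lambda^N\}$. Fix $A$, and define
$$E_{ij}=\big(A\cup\{\underline L<\lambda^j\}\big)\setminus\{\overline L<\lambda^i\},\qquad F_{ij}=\big(A\setminus\{\overline L<\lambda^i\}\big)\cup\{\underline L<\lambda^j\}.$$
Then $E_{ij}\subset F_{ij}$, and $E_{00}=F_{00}=A$.

The family $\mathcal C_{ij}=\{B:E_{ij}\subset B\subset F_{ij}\}$ is closed under $B\mapsto B_r$ for $r<\lambda^i$, and under $B\mapsto B^r$ for $r<\lambda^j$. For $B\in\mathcal C_{ij}$ and $r\in[\lambda^{k-1},\lambda^k)$, we have
$$B_r=E_{kj}\ \text{ if }k>i,\qquad B^r=F_{ik}\ \text{ if }k>j.$$
The integral of $r^{-2}$ over this interval is $c_k=(\lambda-1)\lambda^{-k}$. Put $c_0=0$, and set
$$p_{ij}=c_iX(E_{ij}),\qquad q_{ij}=c_jY(F_{ij}).$$
These arrays have the monotonicity required in Lemma 4, because $X$ increases and $Y$ decreases. They also satisfy (12). To see this, apply (5) to $E_{ij}$ with $t=\lambda^i$ and to $F_{ij}$ with $t=\lambda^j$, and note that the right sides are at most $1$.

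Define $\Phi$ by
$$S_{ij}\Phi_{ij}=\sum_{k>i}p_{kj}\phi(E_{kj})+\sum_{l>j}q_{il}\phi(F_{il}).$$
By (6)–(8), on $\mathcal C_{ij}$ we have
$$Z-K_{\lambda^i,\lambda^j}1=S_{ij},\qquad |Z\phi-K_{\lambda^i,\lambda^j}\phi-S_{ij}\Phi_{ij}|\le2\gamma.$$
By Lemma 3, the numbers $a_{ij}=\phi(E_{ij})-\Phi_{ij}$ and $b_{ij}=\phi(F_{ij})-\Phi_{ij}$ are at most $2\gamma/S_{ij}$ in absolute value. So Lemma 4 applies with $e=2\gamma$ and
$$V=\sum_kp_{k0}\big[\phi(E_{k0})-\phi(A)\big].$$

By (7), $X(A)=v(A)+\xi_{00}$. Hence (6) and (8) give
$$u(A)=v(A)\phi(A)-V+g(A)-\sum_kc_kg(E_{k0}).$$
Using (9) and $\sum_kc_k\le1$, we conclude that
$$\|u\|\le\Big(8+\frac{2\pi^2}3\lambda N(\lambda-1)\Big)R\,\|\tilde\beta-\beta\|.$$

For general envelopes, round both down to the grid and let $N\to\infty$. Each Choquet integral in (1) changes by at most $R(\lambda-1)$, and $Z,\tilde Z\ge1$. So the rounded versions of $\beta$ and $\tilde\beta$ converge uniformly to the original ones. Since $\lambda N(\lambda-1)\to\log R$ and $2\pi^2/3<7$, the claim follows. ∎

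### Proof of Theorem 2(c)

Let $N\ge2$ and $\lambda=R^{1/N}$. Let $\Theta$ consist of disjoint pairs $\Theta_1,\dots,\Theta_N$ and two further points $\theta_+$ and $\theta_-$. Set $L=\lambda^{k-1}$ on $\Theta_k$ and $L(\theta_\pm)=R$. Let $v_0$ be the probability with mass $1/2$ at each of $\theta_\pm$. For this prior, $Z=R$ and $\mathsf Bv_0=v_0$.

*A perturbation that the update shrinks.* Let $\mathcal H=\{A:\theta_+\in A,\ \theta_-\notin A\}$. On $\mathcal H$, define
$$x_k=|A\cap\Theta_k|-1\in\{-1,0,1\},\qquad d_n=\prod_{k>n}(1-x_k^2),\qquad f_n=x_1x_nd_n,$$
and
$$u_0=\sum_{n=2}^N\big[f_n-(1-1/\lambda)d_n\big].$$
Set $u_0=0$ outside $\mathcal H$. Evaluating at $x=(1,-1,0,\dots,0)$ gives
$$\|u_0\|\ge1+(N-1)(1-1/\lambda). \tag{17}$$

Consider
$$\Lambda u_0(A)=\int_0^R\big[(1-v_0(A))\,u_0(A_t)+v_0(A)\,u_0(A^t)\big]\,dt.$$
For $t<R$, the sets $A_t$ and $A^t$ agree with $A$ on $\{\theta_+,\theta_-\}$. So $\Lambda u_0$ vanishes outside $\mathcal H$. On $\mathcal H$,
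$$\Lambda=I+\sum_{k=1}^N(\lambda^k-\lambda^{k-1})\,\Pi_k,$$
where $\Pi_k$ averages over the two substitutions $x_1=\dots=x_k=1$ and $x_1=\dots=x_k=-1$.

For $n\ge2$, we have $\Pi_kf_n=\mathbb 1[k=n]\,d_n$ and $\Pi_kd_n=\mathbb 1[k\le n]\,d_n$. Therefore
$$\Lambda f_n=f_n+(\lambda^n-\lambda^{n-1})d_n,\qquad \Lambda d_n=\lambda^nd_n,$$
and so $\Lambda u_0=\sum_{n=2}^Nf_n$ on $\mathcal H$. The function $f_n$ is nonzero only when $x_n$ is the last nonzero coordinate. The supports are thus disjoint, and $\|\Lambda u_0\|=1$.

*Realization by concave priors.* The capacity $w(A)=\sqrt{|A|/|\Theta|}$ is strictly monotone, and it satisfies the concavity inequality strictly for all pairs that are not nested. Hence $w+cu_0$ is a concave capacity for some $c>0$. For $0<\varepsilon<1$, put
$$v=(1-\varepsilon)v_0+\varepsilon w,\qquad \tilde v=v+\varepsilon cu_0.$$
Both are concave capacities on a finite space, so both are upper probabilities. By (6),
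$$(\tilde\beta-\beta)\tilde Z=(1-\beta)\Delta X-\beta\,\Delta Y.$$
As $\varepsilon\to0$, we have $\beta\to v_0$ and $\tilde Z\to R$. It follows that $(\tilde\beta-\beta)/(\varepsilon c)\to\Lambda u_0/R$, and hence
$$\frac{\|\tilde v-v\|}{\|\mathsf B\tilde v-\mathsf Bv\|}\longrightarrow R\,\|u_0\|.$$
As $N\to\infty$, the right side of (17) tends to $1+\log R$. ∎
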